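# Limits to Robust Estimation of Location and Scatter from Incomplete Data Outside the Elliptical Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized S-estimators (GSE) recover the location and shape of a unimodal elliptical distribution from data missing completely at random, even if no case is complete. We study how far this can be extended. Over an affine invariant model of densities that is open in total variation, no affine equivariant functional with positive breakdown point can be estimated faster than $n_0^{-1/2}$, where $n_0$ is the expected number of complete cases. The number of incomplete cases does not enter the bound. We also characterize the equivariant functionals that are continuous along mixtures and remain identifiable when three variables are never observed together. On densities with more than two moments, they are the mean and the covariance matrix, up to normalization. Finally, we disprove a conjecture of Danilov, Yohai and Zamar on linear transformations of independent Student variables. The bisquare GSE can be inconsistent for any degrees of freedom above two. For Cauchy variables in dimension at least five, the bivariate marginals do not even determine the sign of a correlation.

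## 1 Introduction

Incomplete cases are easy to use when the target is a covariance matrix, because each entry involves only two variables. Robust affine equivariant estimators, on the other hand, judge a case by looking at all its coordinates at once. It is natural to ask whether their targets can still be recovered from incomplete cases. We consider this question for data *missing completely at random* (MCAR).

Danilov, Yohai and Zamar (2012), hereafter DYZ, gave a positive answer for elliptical distributions with a strictly decreasing density generator. Their *generalized S-estimator* (GSE) has the same limiting location and shape as the S-estimator of Davies (1987), provided that each pair of variables is observed with positive probability. For complete data, Tatsuoka and Tyler (2000) had gone beyond ellipticity. Their results cover $\mathbf x=A\mathbf y+\mathbf m$, where $\mathbf y$ has i.i.d. Student coordinates. DYZ conjectured in their Section 4 that their key hypothesis (Assumption C), and with it the consistency of GSE, extend to these distributions.

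The closest negative results concern functionals that commute with all linear maps, including singular ones. On empirical distributions, these are essentially the mean and the covariance matrix (Obenchain, 1971; Dudley, 2006). Nordhausen and Tyler (2015) showed that robust scatter functionals lack several other properties of the covariance. Virta (2018, revised version) proved that a scatter functional which commutes with all linear maps, and is Wasserstein continuous at normal distributions, is a multiple of the covariance. He deduced that such a functional cannot be weakly continuous at the normal, and left the case of shape functionals open. These results rule out computing each block of a robust scatter matrix from the corresponding marginal. They do not rule out other ways of combining the marginals, and they give no bound on the estimation error. Berrett (2024) obtained local efficiency bounds for estimating a given smooth functional when complete and incomplete samples have comparable sizes.

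In this paper we give bounds that apply to every estimator. Consider an affine equivariant functional on the densities with a given number of moments, and suppose that it is continuous along mixtures. We show that either it is a function of low order moments, or its rate of estimation is limited by the number of cases in which a given set of variables is fully observed. For functionals with positive breakdown point, the second alternative always holds, and no continuity is needed. We then disprove both parts of the conjecture of DYZ, and show that for Cauchy variables no other estimator can repair it.

Section 2 fixes the notation. Section 3 treats general functionals, Section 4 treats GSE, and Section 5 treats the Cauchy model. Section 6 gives two examples. All proofs are in the Supplemental Material.

## 2 Notation

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with distribution $F$ on $R^p$, $p\ge2$. A *pattern* is a set $u\subset\{1,\dots,p\}$ of observed variables, and $p(u)$ is its size. We write $\mathbf x^{(u)}$, $\Sigma^{(u)}$ and $F^{(u)}$ for the corresponding subvector, submatrix and marginal. A star denotes rescaling to determinant one, so that $\Sigma^{*(u)}=\Sigma^{(u)}/|\Sigma^{(u)}|^{1/p(u)}$.

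The data are $(u_i,\mathbf x_i^{(u_i)})$, $1\le i\le n$. The patterns are independent of the $\mathbf x_i$. Except in Section 4 their joint law is arbitrary, and they may be fixed. For a nonempty set $J$ of variables put
$$n_J=E\,\#\{i:J\subset u_i\}.$$
For $J=\{1,\dots,p\}$ we write $n_0$, the expected number of complete cases.

For an integer $r\ge0$, let $\mathcal P_r$ be the class of distributions with a density and a finite absolute moment of some order larger than $r$. We denote by $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ the total variation distance and by $\mathrm{KL}$ the Kullback–Leibler divergence.

A *functional* is a map $T$, defined on an affine invariant class $\mathcal D$, of one of three types. Under an invertible map $\mathbf x\mapsto A\mathbf x+\mathbf b$, a *location* functional changes to $AT+\mathbf b$, a *scatter* functional to $ATA'$, and a *shape* functional to $(ATA')^*$. Matrix values are positive definite. Errors are measured by the metric
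$$\Delta(\mathbf m_1,\mathbf m_2)=\|\mathbf m_1-\mathbf m_2\|,\qquad \Delta(\Sigma_1,\Sigma_2)=\max_j|\log\lambda_j(\Sigma_1^{-1}\Sigma_2)|,$$
where the $\lambda_j$ are eigenvalues.

## 3 Estimation of Equivariant Functionals

### 3.1 Functionals That Require a Set of Variables

**Definition 1.** A functional $T$ on $\mathcal D$ *requires* $J$ if there is $c>0$ such that, for every real $N\ge0$, some $P,Q\in\mathcal D$ satisfy

(a) $P^{(u)}=Q^{(u)}$ for every $u$ that does not contain $J$;

(b) $\Delta(T(P),T(Q))\ge 2c/\sqrt{N+1}$;

(c) $\mathrm{KL}(P,Q)\le 1/\{2(N+1)\}$.

Le Cam's two-point argument turns this into a lower bound. Take $N=n_J$. By (a) and (c), the two laws of the observed sample have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Then (b) shows that every estimator $\widehat T$ satisfies
$$\max_{F\in\{P,Q\}}\Pr\nolimits_F\left(\Delta(\widehat T,T(F))\ge\frac{c}{\sqrt{n_J+1}}\right)\ge\frac14. \tag{1}$$
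The constant $c$ may depend on $T$, $\mathcal D$, $J$ and $p$, but not on $n$ or the patterns. If $n_J=0$, the same pair serves for all $n$, and no consistent estimator exists.

### 3.2 A Characterization

We say that $T$ is *continuous along mixtures* if $T((1-\eta)F+\eta H)\to T(F)$ as $\eta\downarrow0$, for each fixed $F$ and $H$ in its domain. The mean, the covariance matrix and all weakly continuous functionals have this property.

**Theorem 1.** *Let $T$ be a functional on $\mathcal P_r$ that is continuous along mixtures. Let $J$ be a nonempty set of variables and put $k=\min(r,\#J-1)$. Then exactly one of the following holds:*

*(i) $T(F)$ is a function of the moments of $F$ of order at most $k$;*

*(ii) $T$ requires $J$, so that (1) holds.*

In case (i), $T$ is determined by the $k$-dimensional marginals. Hence the theorem identifies exactly which of these functionals are determined by the patterns that do not contain $J$.

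**Corollary 1.** *In Theorem 1, suppose that $r\ge2$ and $\#J=3$, or that $r=2$ and $\#J\ge3$. If $T$ does not require $J$, then $T$ is the mean, a fixed multiple of the covariance matrix, or the covariance matrix rescaled to determinant one.*

Thus a single triple of variables that is never observed together excludes all the other functionals of this kind.

**Remark 1.** Unlike the characterization of Virta (2018), Corollary 1 assumes no formula linking $T(F)$ to the marginals, and it includes shape functionals. The continuity assumptions differ. Ours is imposed at every distribution, but only along line segments.

### 3.3 Functionals with Positive Breakdown Point

A functional has *positive breakdown point* at $F$ if, for some $\varepsilon>0$,
$$B=\sup\{\Delta(T(P),T(F)):P=(1-\varepsilon)F+\varepsilon H\in\mathcal D\}<\infty, \tag{2}$$
where $H$ ranges over distributions. For such functionals we need neither continuity nor a global domain.

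**Theorem 2.** *Let $\mathcal D$ be an affine invariant subset of $\mathcal P_r$ that is relatively open in total variation. Let $T$ be a functional on $\mathcal D$ with positive breakdown point at some $F\in\mathcal D$. Then $T$ requires $\{1,\dots,p\}$. In particular, (1) holds with $n_J=n_0$, and $T$ is not determined by the $(p-1)$-dimensional marginals.*

The class $\mathcal D$ may be an arbitrarily small neighborhood of the normal family, and $r$ may be arbitrarily large. The theorem applies, for instance, to the Student M-functionals (see Dümbgen and Tyler, 2005), and to S-functionals on any such class where they are uniquely defined.

**Remark 2.** Suppose that, with complete data, $T$ has an estimator that is $\sqrt n$-consistent uniformly over $\mathcal D$. Then deleting all incomplete cases attains the order $n_0^{-1/2}$. In the worst case over $\mathcal D$, even an unlimited supply of incomplete cases improves on this by at most a constant factor.

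## 4 Consistency of GSE Outside the Elliptical Model

The models of Section 3 are large, so one may still hope for consistency in smaller symmetric models. Suppose that $\mathbf x=A\mathbf y$, where $\mathbf y$ has i.i.d. symmetric coordinates. Permutations and sign changes show that every location functional is $\mathbf 0$ and every shape functional is $(AA')^*$ (see Nordhausen and Tyler, 2015, Lemma 2). The target is therefore unambiguous.

In this section the patterns are i.i.d., with probabilities $\lambda_u$, and empty cases are discarded. We use the bisquare loss $\rho(t)=1-(1-t)_+^3$, as in the simulations of DYZ. Put $d(\mathbf x,\mathbf m,\Sigma)=(\mathbf x-\mathbf m)'\Sigma^{-1}(\mathbf x-\mathbf m)$. Given positive constants $c_1,\dots,c_p$ and an initial scatter estimator $\widehat\Omega_n$, let $S_n(\mathbf m,\Sigma)$ be the solution in $s$ of
$$\sum_{i=1}^n c_{p(u_i)}\left\{\rho\left(\frac{d(\mathbf x_i^{(u_i)},\mathbf m^{(u_i)},\Sigma^{*(u_i)})}{s\,c_{p(u_i)}|\widehat\Omega_n^{(u_i)}|^{1/p(u_i)}}\right)-\frac12\right\}=0. \tag{3}$$
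The GSE of location and shape, $(\widehat{\mathbf m}_n,\widetilde\Sigma_n)$, minimizes $S_n$ subject to $|\Sigma|=1$.

### 4.1 The Scope of Assumption C

The consistency theorem of DYZ rests on the following condition.

**Assumption C.** There is a pair $(\mathbf m_0,\Sigma_0)$ with this property: for all $c>0$ and all nonempty $u$, the function $E\rho(d(\mathbf x^{(u)},\mathbf m,\Sigma)/c)$, restricted to $|\Sigma|=1$, is uniquely minimized at $(\mathbf m_0^{(u)},\Sigma_0^{*(u)})$.

It holds for elliptical distributions with a strictly decreasing generator. The next theorem shows that no affine invariant model satisfying it can contain a nonelliptical distribution.

**Theorem 3.** *Let $p\ge3$ and let $\rho$ be the bisquare loss. If Assumption C holds for every invertible affine image of $F$, then $F$ is elliptical, that is, an affine image of a spherically symmetric distribution.*

Independent Student variables are not jointly elliptical. Hence the conjectured extension of Assumption C fails for all degrees of freedom.

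### 4.2 Inconsistency for Independent Student Variables

Assumption C is only a sufficient condition, so consistency itself needs a separate argument. Define $\mathbf x=A_\theta\mathbf y$ by
$$x_2=y_2\cos\theta+y_3\sin\theta,\qquad x_j=y_j\quad(j\ne2).$$

**Theorem 4.** *Let $p\ge3$, let $\rho$ be the bisquare loss, and let $y_1,\dots,y_p$ be i.i.d. Student variables with $\nu>2$ degrees of freedom. Suppose that some pattern of positive probability contains 1 and 2 but not 3. For every compact set $\mathcal K$ of positive definite matrices there is $\theta_0>0$ with the following property. If $0<\theta<\theta_0$ and $\widehat\Omega_n\to\Omega_0\in\mathcal K$ a.s., then almost surely no subsequence of $(\widehat{\mathbf m}_n,\widetilde\Sigma_n)$ converges to $(\mathbf 0,(A_\theta A_\theta')^*)$.*

After relabeling, the condition on the patterns holds whenever some incomplete pattern with at least two variables has positive probability. The fraction of complete cases may be arbitrarily close to one.

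## 5 Lower Bounds for Independent Cauchy Variables

When $\nu>2$ and every pair is observed, pairwise covariances estimate the shape consistently, although not robustly. For $\nu=1$ the difficulty affects every estimator. Let $F_A$ be the law of $A\mathbf y$, where $A$ is invertible and $\mathbf y$ has i.i.d. standard Cauchy coordinates. Write $AA'=(\sigma_{ij})$ and consider the single parameter
$$\mathrm{cor}(A)=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}.$$

**Theorem 5.** *(i) For $p\ge5$ there are invertible matrices $A,\widetilde A$ such that $F_A$ and $F_{\widetilde A}$ have the same bivariate marginals and*
$$\mathrm{cor}(A)=-\mathrm{cor}(\widetilde A)=\frac{(p-3)(p-4)}{p^2-5p+8}.$$

*(ii) Fix $n$, the law of the patterns, and an integer $1\le q\le p-2$. Let $\gamma_q$ be the probability that some case has fewer than $q$ missing entries. For each $\eta>0$ there are invertible $A,\widetilde A$ with*
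$$\mathrm{cor}(A)=-\mathrm{cor}(\widetilde A)>\max(0,\,1-2/\sqrt q),$$
*such that the two laws of the observed sample are within $\gamma_q+\eta$ in total variation.*

*(iii) For $p\ge3$, any $n$, any law of the patterns and any estimator $\widehat{\mathrm{cor}}$,*
$$\sup_A\Pr\nolimits_{F_A}\left(|\widehat{\mathrm{cor}}-\mathrm{cor}(A)|\ge\frac1{12\sqrt{n_0+1}}\right)\ge\frac14 .$$

**Remark 3.** The constant in (iii) does not depend on $p$. The matrices in (i) are fixed and have integer entries. Those in (ii) and (iii) depend on $n$ and are nearly singular, so these two parts are worst-case bounds without a restriction on the condition number.

## 6 Examples

**Example 1. *Pairs of variables.*** Suppose that each case reveals two variables chosen uniformly at random. This design meets the identifiability condition of DYZ, and GSE is consistent at the elliptical Cauchy distribution. With independent Cauchy variables and $p=10$, Theorem 5(i) gives two models with correlations $21/29$ and $-21/29$ under which the data have exactly the same law.

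**Example 2. *Independently missing entries.*** Suppose that entries are deleted independently with probability $0<\alpha<1$. For an elliptical density, Kendall's tau equals $2/\pi$ times the arcsine of the correlation (Lindskog, McNeil and Schmock, 2003). A sample size of order $(1-\alpha)^{-2}\delta^{-2}$ therefore estimates a correlation within $\delta$, whatever the dimension and the scatter matrix.

For independent Cauchy variables, Theorem 5(iii) shows that an error below $\delta$ with probability above $3/4$, uniformly in $A$, requires
$$n\ge(1-\alpha)^{-p}\left(\frac1{144\,\delta^2}-1\right).$$
Moreover, for large $p$ we can take $q=\lfloor\alpha p/2\rfloor$ in part (ii), and Chernoff's bound gives $\gamma_q\le ne^{-\alpha p/8}$. Thus, for fixed $\alpha$, exponentially many cases are needed in the worst case to tell a correlation near $1$ from one near $-1$.

---

# Supplemental Material: Proofs

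## S1 Two Lemmas

We write $\hat f(\xi)=\int e^{i\xi'\mathbf x}f(\mathbf x)\,d\mathbf x$. Fix $r$ and $J$, and put $k=\min(r,\#J-1)$ and $\Lambda(\xi)=\prod_{j\in J}\xi_j$.

A real integrable function $f$ is *hidden* if it has a finite absolute moment of some order larger than $r$ and, for some invertible $B$,
$$\hat f(\xi)=0\quad\text{whenever }\Lambda(B\xi)=0 .$$
Such a function has integral zero. Its image, as a signed measure, under $A=(B')^{-1}$ has transform $\hat f(B^{-1}\xi)$. This vanishes when $\xi_j=0$ for some $j\in J$. Hence the image has zero marginal on every $u$ that does not contain $J$.

Functions with vanishing projections are familiar in tomography (Smith, Solmon and Wagner, 1977). We need to know which functions are finite sums of them when the coordinate system may vary. The last step of the proof uses a standard dyadic decomposition of Littlewood–Paley type.

**Lemma 1.** *Let $f$ be real and integrable, with a finite absolute moment of some order $s>r$. If $\int\mathbf x^\beta f=0$ for all multi-indices with $|\beta|\le k$, then $f$ is a finite sum of hidden functions.*

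**Proof.** We may assume that $s\le r+1$.

*Step 1: the remaining moments.* Suppose that $k<r$, so that $\#J=k+1$. The span of the polynomials $\Lambda(B\xi)$, with $B$ invertible, is finite dimensional and therefore closed. It thus contains $\Lambda(B\xi)$ for singular $B$ too, and so it contains every monomial of degree $k+1$.

The Taylor polynomial of degree $r$ of $e^{\|\xi\|^2/2}\hat f(\xi)$ has the form $Q(i\xi)$, where $Q$ is real and has no terms of degree at most $k$. Hence $Q(\xi)=\sum_l\Lambda(B_l\xi)Q_l(\xi)$, with invertible $B_l$ and real polynomials $Q_l$. Each function
$$\Lambda(iB_l\xi)\,Q_l(i\xi)\,e^{-\|\xi\|^2/2}$$
is the transform of a real combination of derivatives of the normal density, and this combination is hidden. After subtracting these from $f$, we may assume that all moments of $f$ of order at most $r$ vanish.

*Step 2: high frequencies.* Every unit vector can be rotated so that none of its coordinates is zero. By compactness there are orthogonal matrices $O_1,\dots,O_L$ and $a>0$ such that
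$$\max_l\min_{j\in J}|(O_l\xi)_j|\ge a\|\xi\|\quad\text{for all }\xi. \tag{S1}$$
Let $b$ be a smooth, real, even function that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Put
$$m_l(\xi)=\prod_{j\in J}\{1-b((O_l\xi)_j)\},\qquad \chi=\prod_{l=1}^L(1-m_l).$$
Then $\chi$ is smooth and even, and it equals 1 for $\|\xi\|\le1$. By (S1), it vanishes for $\|\xi\|\ge2/a$. Moreover,
$$1-\chi=\sum_{l=1}^L m_l\prod_{l'<l}(1-m_{l'}).$$
Each $b((O_l\xi)_j)$ is the transform of a finite real measure that is carried by a line and has all absolute moments finite. The $l$th summand is therefore also the transform of a finite real measure with all absolute moments finite, and it vanishes when $\Lambda(O_l\xi)=0$. Convolving these measures with $f$ shows that $(1-\chi)\hat f$ is the transform of a sum of $L$ hidden functions.

*Step 3: low frequencies.* Define
$$g_l(\xi)=\{\chi(\xi)-\chi(2\xi)\}\frac{\Lambda(O_l\xi)^2}{\sum_{l'}\Lambda(O_{l'}\xi)^2}.$$
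The first factor vanishes near the origin, and the denominator is positive elsewhere by (S1). So $g_l$ is smooth, even and compactly supported. Telescoping gives
$$\chi(\xi)=\sum_{l=1}^L\sum_{j\ge0}g_l(2^j\xi),\qquad\xi\ne\mathbf 0. \tag{S2}$$

Fix $l$ and $t\in(r,s)$. Let $K$ be the real Schwartz function with $\hat K=g_l$. Put $K_R(\mathbf x)=R^{-p}K(\mathbf x/R)$ and
$$D(\mathbf x,\mathbf y)=K(\mathbf x-\mathbf y)-\sum_{|\beta|\le r}\frac{\partial^\beta K(\mathbf x)}{\beta!}(-\mathbf y)^\beta .$$
For $\|\mathbf y\|\le1$, Taylor's formula bounds $\int(1+\|\mathbf x\|)^t|D(\mathbf x,\mathbf y)|\,d\mathbf x$ by $C\|\mathbf y\|^{r+1}$. For $\|\mathbf y\|\ge1$, estimating each term separately bounds it by $C\|\mathbf y\|^t$. In both cases it is at most $C\|\mathbf y\|^s$.

Since the moments of $f$ up to order $r$ vanish,
$$(f*K_R)(\mathbf x)=R^{-p}\int D(\mathbf x/R,\mathbf y/R)f(\mathbf y)\,d\mathbf y .$$
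For $R\ge1$ we have $1+\|\mathbf x\|\le R(1+\|\mathbf x\|/R)$, and therefore
$$\int(1+\|\mathbf x\|)^t|(f*K_R)(\mathbf x)|\,d\mathbf x\le CR^{t-s}\int\|\mathbf y\|^s|f(\mathbf y)|\,d\mathbf y .$$
Hence $f_l=\sum_{j\ge0}f*K_{2^j}$ converges in this weighted norm. Its transform $\hat f(\xi)\sum_jg_l(2^j\xi)$ vanishes when $\Lambda(O_l\xi)=0$, so $f_l$ is hidden. By (S2) and $\hat f(\mathbf 0)=0$, we have $\sum_l\hat f_l=\chi\hat f$. Together with Step 2, this proves the lemma. ∎

The next lemma joins two distributions by many short steps, each of which is invisible in some coordinate system. A small common contamination keeps the intermediate densities nonnegative.

**Lemma 2.** *Let $F_0,\dots,F_M\in\mathcal P_r$ have the same moments up to order $k$, and let $\Gamma$ be the union of the segments joining $F_{i-1}$ to $F_i$. There is $H\in\mathcal P_r$ such that the following holds for every $0<\eta<1$. Let $T$ be a functional whose domain contains all members of $\mathcal P_r$ within total variation distance $\eta$ of $\Gamma$. If*
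$$T((1-\eta)F_0+\eta H)\ne T((1-\eta)F_M+\eta H), \tag{S3}$$
*then $T$ requires $J$.*

**Proof.** We may assume that the $F_i$ are not all equal. Let $f_i$ be their densities. By Lemma 1,
$$f_i-f_{i-1}=\sum_{l=1}^Lf_{il},$$
with each $f_{il}$ hidden. Let $A_{il}$ be an invertible matrix under which the image of $f_{il}$ has zero marginal on every $u\not\supset J$. Put $C=\sum_{i,l}\int|f_{il}|$, and let $H$ have density $h=C^{-1}\sum_{i,l}|f_{il}|$. Then $H\in\mathcal P_r$.

Given $N\ge0$, let $K=\lceil2C\sqrt{N+1}/\eta\rceil$. Start from $(1-\eta)f_0+\eta h$. For $i=1,\dots,M$ in turn, perform $K$ rounds, each of which adds the functions $(1-\eta)f_{il}/K$, $1\le l\le L$, one at a time. After $MLK$ steps we reach $(1-\eta)f_M+\eta h$.

Every function visited has the form
$$(1-\eta)f+\eta h+e,$$
where $f$ is the density of a member of $\Gamma$, $\int e=0$, and $|e|\le Ch/K\le\eta h/2$. It is therefore a density in $\mathcal P_r$, bounded below by $\eta h/2$ and within distance $\eta$ of $\Gamma$. Since $\mathrm{KL}$ is bounded by the chi-squared divergence, consecutive distributions satisfy
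$$\mathrm{KL}\le\int_{h>0}\frac{(Ch/K)^2}{\eta h/2}=\frac{2C^2}{\eta K^2}\le\frac1{2(N+1)} .$$

Let $\Delta_0>0$ be the distance between the two values in (S3). Some step, say one that adds a multiple of $f_{il}$, changes $T$ by at least $\Delta_0/(MLK)$. Let $P$ and $Q$ be the images under $A_{il}$ of the distributions before and after this step. They satisfy (a) and (c) of Definition 1.

The finitely many $A_{il}$ do not depend on $N$. So there is $\kappa>0$, also independent of $N$, such that each of them multiplies $\Delta$-distances by at least $\kappa$. By equivariance,
$$\Delta(T(P),T(Q))\ge\frac{\kappa\Delta_0}{ML(1+2C/\eta)\sqrt{N+1}},$$
which is (b). ∎

We will also use a standard fact. If $\mathbf x$ has a density, the law of $A\mathbf x+\mathbf b$ is continuous in total variation as a function of $(A,\mathbf b)$, at every $A$ of full row rank. For square $A$, approximate the density in $L^1$ by continuous functions with compact support. In general, append fixed rows to $A$ and then take marginals.

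## S2 Proof of Theorem 1 and Corollary 1 (Characterization)

A moment of order at most $k$ involves fewer than $\#J$ variables. Distributions satisfying (a) of Definition 1 therefore share these moments, so (i) and (ii) are incompatible.

If (i) fails, choose $F_0,F_1$ with the same moments up to order $k$ and $T(F_0)\ne T(F_1)$. Take $H$ from Lemma 2 with $M=1$. Continuity along mixtures gives (S3) for small $\eta$, and (ii) follows.

In the corollary $k=2$. Hence $T(F)$ equals the value of $T$ at the normal distribution with the same mean and covariance as $F$. By orthogonal invariance, $T(N(\mathbf 0,I))$ is $\mathbf 0$, a multiple of $I$, or $I$, according to the type of $T$. Equivariance completes the proof. ∎

## S3 Proof of Theorem 2 (Positive Breakdown Point)

Decreasing $\varepsilon$ preserves (2). We may therefore assume that $\varepsilon<1$ and that $\mathcal D$ contains all members of $\mathcal P_r$ within distance $2\varepsilon$ of $F$. By affine invariance, the same holds around every affine image of $F$.

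For $0\le t\le1$, let $g_t$ add $t\ell$ to the first coordinate if $T$ is a location functional, and multiply that coordinate by $e^{t\ell}$ otherwise. In either case $g_t$ acts isometrically on the values of $T$. Since $p\ge2$, we can choose $\ell$ so large that
$$\Delta(T(g_1F),T(F))>2B. \tag{S4}$$

We now contaminate $g_tF$ so that its moments do not depend on $t$. Let $\omega$ be the uniform density on $[-1,1]^p$. The monomials are linearly independent in $L^2(\omega)$. So there are polynomials $q_\beta$ with $\int\mathbf x^\gamma q_\beta\,\omega=1_{\{\beta=\gamma\}}$ for $|\beta|,|\gamma|\le r$. Let $M_\beta(t)$ be the moments of $g_tF$, put $\eta=\varepsilon/2$, and define
$$h_t(\mathbf x)=R^{-p}\omega(\mathbf x/R)\Big\{1-\frac{1-\eta}{\eta}\sum_{1\le|\beta|\le r}R^{-|\beta|}M_\beta(t)\,q_\beta(\mathbf x/R)\Big\}.$$
For large $R$, this is the density of a distribution $H_t$ for every $t\in[0,1]$. Put $F_t=(1-\eta)g_tF+\eta H_t$. For $1\le|\beta|\le r$, the $\beta$th moment of $F_t$ is $\eta R^{|\beta|}\int\mathbf x^\beta\omega$, which does not depend on $t$.

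The path $F_t$ is continuous in total variation. Choose $0=t_0<\dots<t_M=1$ with $\mathrm{TV}(F_{t_{i-1}},F_{t_i})\le\varepsilon$, and apply Lemma 2 to these distributions with $J=\{1,\dots,p\}$. A member of $\mathcal P_r$ within $\eta$ of $\Gamma$ is within $\eta+\varepsilon+\eta=2\varepsilon$ of some $g_{t_i}F$, so it belongs to $\mathcal D$.

Since $(1-\eta)^2\ge1-\varepsilon$, the two distributions in (S3) are $\varepsilon$-contaminations of $F$ and $g_1F$. Their $T$-values are within $B$ of $T(F)$ and $T(g_1F)$, respectively. By (S4) they differ, and Lemma 2 gives the result. ∎

## S4 Proof of Theorem 3 (Scope of Assumption C)

For the complete pattern, the criterion in Assumption C is affine equivariant, apart from a rescaling of $c$. After an affine transformation we may thus assume that its minimizer is $(\mathbf 0,I)$. The same is then true for every orthogonal image of $F$.

Let $\mathbf a,\mathbf b$ be orthonormal and put $\zeta=\mathbf a'\mathbf x+i\,\mathbf b'\mathbf x$. Apply Assumption C, with $u=\{1,2\}$, to an orthogonal image whose first two coordinates are $\mathbf a'\mathbf x$ and $\mathbf b'\mathbf x$. We may differentiate under the expectation, because $\rho'(t)=3(1-t)_+^2$ is bounded and vanishes for $t\ge1$. The first order conditions for location and shape give
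$$E[(c-|\zeta|^2)_+^2\,\zeta^j]=0,\qquad j=1,2,\quad c>0 .$$
Differentiating twice from the right in $c$, we get $E[1_{\{|\zeta|^2\le c\}}\zeta^j]=0$ for all $c$. It follows that
$$E[h(|\zeta|)(\zeta/|\zeta|)^j\,1_{\{\zeta\ne0\}}]=0,\qquad j=1,2, \tag{S5}$$
for every bounded Borel function $h$.

Let $\varphi$ be the characteristic function of $F$ and let $R>0$. Then
$$\int_0^{2\pi}\varphi(R\mathbf a\cos t+R\mathbf b\sin t)\,e^{ijt}dt=E\left[e^{ij\arg\zeta}\int_0^{2\pi}e^{iR|\zeta|\cos t}e^{ijt}dt\right].$$
The inner integral is zero when $\zeta=0$. By (S5), the expression vanishes for $j=1,2$.

We finish with the spherical harmonics argument familiar from the Funk transform. Fix a sphere centered at the origin in a three-dimensional subspace. Let $V$ be the space of continuous functions on it whose Fourier coefficients of orders 1 and 2 vanish on every great circle, in both orientations. This space is closed and rotation invariant, and it contains the restriction of $\varphi$.

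Suppose that $V$ contains a nonconstant function. Its projection on the harmonics of some degree $m\ge1$ is nonzero. This projection is a weighted average of rotations of the function, so it lies in $V$. By irreducibility, $V$ contains all harmonics of degree $m$, including the zonal one. On a great circle through the poles, the zonal harmonic is the Legendre polynomial
$$P_m(\cos t)=4^{-m}\sum_{l=0}^m\binom{2l}{l}\binom{2m-2l}{m-l}e^{i(m-2l)t}.$$
Its coefficient of order 1 is positive for odd $m$, and its coefficient of order 2 is positive for even $m$. This is a contradiction.

So $\varphi$ is constant on every such sphere. Any two vectors of equal length lie on one of them, and hence $F$ is spherically symmetric. ∎

## S5 Proof of Theorem 4 (Inconsistency of GSE)

Multiplying $\mathbf y$ by a constant only rescales $S_n$. We may therefore take the density of $y_j$ to be
$$f(x)\propto(1+x^2)^{-(\nu+1)/2},$$
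which has variance $\sigma^2=1/(\nu-2)$. Put $\Sigma_\theta=A_\theta A_\theta'$, with $0\le\theta\le\pi/4$.

*Step 1: a necessary condition.* Let $\Psi(\mathbf m,\Sigma,s)$ be the expectation of one term of (3), with $\Omega_0$ in place of $\widehat\Omega_n$. It is continuous, and it decreases strictly in $s$ from a positive to a negative limit. Call its root $S(\mathbf m,\Sigma)$.

The terms of (3) are bounded and continuous in $(\mathbf m,\Sigma,s,\Omega)$. By the uniform law of large numbers, almost surely $S_n\to S$ uniformly on compact sets. Every limit point of GSE in the parameter space therefore minimizes $S$.

Let $s_0=S(\mathbf 0,\Sigma_\theta)$. If $(\mathbf 0,\Sigma_\theta)$ minimizes $S$, it also minimizes $\Psi(\cdot,\cdot,s_0)$. It thus suffices to prove that, for small $\theta>0$,
$$\frac{d}{d\tau}\Psi(\mathbf 0,\Sigma_\theta+\tau\mathbf e_2\mathbf e_2',s_0)\Big|_{\tau=0}<0 . \tag{S6}$$
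The root $s_0$ is continuous in $(\theta,\Omega_0)$. Hence the numbers $t_u=s_0c_{p(u)}|\Omega_0^{(u)}|^{1/p(u)}$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$ for all $\theta\in[0,\pi/4]$ and $\Omega_0\in\mathcal K$.

*Step 2: the contribution of each pattern.* In this step $k=p(u)$. Patterns that do not contain 2 contribute nothing to (S6), and neither does $u=\{2\}$.

If $u$ contains 2 and 3, then $\mathbf x^{(u)}=A_\theta^{(u)}\mathbf y^{(u)}$, and the perturbed submatrix is
$$A_\theta^{(u)}\big(I+\tau\,\mathbf e_2\mathbf e_2'/\cos^2\theta\big)\big(A_\theta^{(u)}\big)'.$$
The contribution is a multiple of $E[\rho'(\|\mathbf y^{(u)}\|^2/t)(\|\mathbf y^{(u)}\|^2/k-y_2^2)]$ for some $t>0$. This is zero by exchangeability.

Now let $u$ contain 2 but not 3, with $k\ge2$. By assumption, at least one such pattern has $\lambda_u>0$. Here $\Sigma_\theta^{(u)}=I$. The coordinates of $\mathbf x^{(u)}$ are independent, and all except $x_2$ have density $f$. The squared distance in (3) becomes
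$$(1+\tau)^{1/k}\Big\{\|\mathbf x^{(u)}\|^2-\frac{\tau}{1+\tau}x_2^2\Big\},$$
whose derivative at zero is $\|\mathbf x^{(u)}\|^2/k-x_2^2$. The contribution to (S6) is therefore
$$-\frac{\lambda_uc_k(k-1)}{k\,t_u}D(\theta,t_u),\qquad D(\theta,t)=E[g_t(x_1^2+x_2^2)(x_2^2-x_1^2)].$$
Here $g_t(v)=E\rho'((v+Z)/t)$, where $Z$ is a sum of squares of $k-2$ independent variables with density $f$. The function $g_t$ is nonincreasing, bounded by 3, positive on $[0,t)$ and zero on $[t,\infty)$.

It remains to show that $D(\theta,t)>0$ for small $\theta>0$, uniformly in $t\in\mathcal I$.

*Step 3: expansion in $\theta$.* The density of $x_2$ is
$$f_\theta(x)=\frac1{\cos\theta}\,Ef\Big(\frac{x-y_3\sin\theta}{\cos\theta}\Big).$$
Since $f''$ is bounded and uniformly continuous and $\sigma^2<\infty$, Taylor's formula gives, uniformly on compact sets,
$$f_\theta=f+\tfrac12\theta^2\dot f+o(\theta^2),\qquad\dot f=\sigma^2f''+(xf)' .$$
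By symmetry $D(0,t)=0$. Hence $2D(\theta,t)/\theta^2\to\mathcal L(g_t)$ uniformly on $\mathcal I$, where
$$\mathcal L(g)=E\Big[g(y_1^2+y_2^2)(y_2^2-y_1^2)\frac{\dot f(y_2)}{f(y_2)}\Big].$$
Integration by parts gives $\int\dot f=\int x^2\dot f=0$, so $\mathcal L(1)=0$.

With $w=1/(1+x^2)$, direct differentiation yields
$$\dot f/f=-\nu+(\nu+1)\sigma^2\{2\nu w-(\nu+3)w^2\}.$$
Put $w_j=1/(1+y_j^2)$, $U=y_1^2+y_2^2$ and $W=(y_2^2-y_1^2)^2w_1w_2$. Symmetrizing in $y_1,y_2$ and using $w_2-w_1=-(y_2^2-y_1^2)w_1w_2$, we obtain
$$\mathcal L(g)=\tfrac12(\nu+1)\sigma^2\,E\big[g(U)\,W\{(\nu+3)(w_1+w_2)-2\nu\}\big].$$
Since $W\le U$, the function $W/EW$ is a density with respect to the law of $(y_1,y_2)$. We use the subscript $W$ for the resulting probability. Because $\mathcal L(1)=0$, the quantity $\mathcal L(g)$ is a positive multiple of $\mathrm{Cov}_W(g(U),w_1+w_2)$.

*Step 4: the sign.* Let $V=y_1^2y_2^2/(1+U)$. Then
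$$w_1w_2=\frac1{(1+U)(1+V)},\qquad w_1+w_2=\frac{2+U}{1+U}\cdot\frac1{1+V}.$$
If $\phi$ is the polar angle of $(y_1,y_2)$, then $(y_2^2-y_1^2)^2=U^2\cos^22\phi$ and $V=b\sin^22\phi$, where $b=U^2/\{4(1+U)\}$. Under the new probability, the conditional density of $V$ given $U$ is therefore proportional to
$$v^{-1/2}(b-v)_+^{1/2}(1+v)^{-(\nu+3)/2},\qquad v>0.$$
For $b<b'$, the ratio $(b-v)_+/(b'-v)$ is nonincreasing on $(0,b')$. Since $b$ increases with $U$, it follows that $V$ is stochastically increasing in $U$. Also, $(2+U)/(1+U)$ is strictly decreasing. Hence $E_W(w_1+w_2\mid U)$ is strictly decreasing in $U$.

The function $g_t$ is nonincreasing and not constant, and $U$ has a positive density on $(0,\infty)$. So the covariance is strictly positive, and $\mathcal L(g_t)>0$. Finally, $\mathcal L(g_t)$ is continuous in $t$, so it is bounded away from zero on $\mathcal I$ for each of the finitely many values of $k$. This proves (S6). ∎

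## S6 Proof of Theorem 5 (Independent Cauchy Variables)

Recall that $\sum a_jy_j$ is Cauchy with scale $\sum|a_j|$.

**(i)** Put $m=p-2$, $U=(m-1)y_1+y_2$ and $V=y_3+\dots+y_p$. Define $\mathbf x=A\mathbf y$ by
$$x_1=U-V,\qquad x_2=U+V,\qquad x_j=y_2+y_j\quad(3\le j\le p).$$
If $\mathbf x=\mathbf 0$, then $U=V=0$ and $V=-my_2$, which gives $\mathbf y=\mathbf 0$. So $A$ is invertible. Let $\widetilde A$ be $A$ with the sign of its first row changed.

Only pairs containing $x_1$ need checking. The variables $U$ and $V$ are independent Cauchy variables with the same scale $m$. Exchanging them shows that $(-x_1,x_2)$ has the law of $(x_1,x_2)$. For $j\ge3$,
$$(x_1,x_j)=(y_2-y_j+R,\;y_2+y_j),$$
where $R$ is symmetric and independent of $(y_2,y_j)$. Exchanging $y_2$ and $y_j$ and changing the sign of $R$ shows that $(-x_1,x_j)$ has the same law.

Finally, $\sigma_{11}=\sigma_{22}=(m-1)^2+1+m$ and $\sigma_{12}=(m-1)^2+1-m$. These give the stated correlation.

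**A construction for (ii) and (iii).** Let $1\le q\le p-2$, and let $\mathbf a=(a_1,\dots,a_{q+1})$ have positive entries that sum to one. Put
$$\mathbf z=\Big(\sum_{j=1}^{q+1}a_jy_j,\;y_{q+2},\dots,y_p\Big)',\qquad\mathbf v=(a_1y_1,\dots,a_qy_q)' .$$
For every $\mathbf a$, the vector $\mathbf z\in R^{p-q}$ has i.i.d. standard Cauchy coordinates.

Given $\kappa>0$, choose a $p\times(p-q)$ matrix $B$ whose first two rows are $(1,\pm\kappa,0,\dots,0)$ and in which every $p-q$ rows are linearly independent. The remaining rows can be chosen one at a time, avoiding finitely many proper subspaces. Define
$$\mathbf x=A_{\mathbf a,\delta}\,\mathbf y=B\mathbf z+\delta\begin{pmatrix}\mathbf 0\\ \mathbf v\end{pmatrix}.$$
For $\delta>0$, the first $p-q$ coordinates of $\mathbf x$ determine $\mathbf z$, and the others then determine $\mathbf v$. Thus
$$A_{\mathbf a,\delta}=G_\delta\,\mathrm{diag}(a_1,\dots,a_{q+1},1,\dots,1), \tag{S7}$$
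where $G_\delta$ is invertible and does not depend on $\mathbf a$.

Given two weight vectors $\mathbf a$ and $\tilde{\mathbf a}$, take $\kappa^2=\|\mathbf a\|\|\tilde{\mathbf a}\|$ and use the same $B$ for both. Then
$$\mathrm{cor}(A_{\mathbf a,\delta})=\frac{\|\mathbf a\|^2-\kappa^2}{\|\mathbf a\|^2+\kappa^2}=\frac{\|\mathbf a\|-\|\tilde{\mathbf a}\|}{\|\mathbf a\|+\|\tilde{\mathbf a}\|}=-\mathrm{cor}(A_{\tilde{\mathbf a},\delta}). \tag{S8}$$

If $p(u)\le p-q$, the rows of $A_{\mathbf a,0}$ indexed by $u$ are linearly independent. As $\delta\to0$, the law of $\mathbf x^{(u)}$ therefore converges in total variation to that of $(B\mathbf z)^{(u)}$. This limit is the same for both weight vectors. Hence
$$e(\delta)=\max_{p(u)\le p-q}\mathrm{TV}\big(F_{A_{\mathbf a,\delta}}^{(u)},F_{A_{\tilde{\mathbf a},\delta}}^{(u)}\big)\to0 .$$

**(ii)** Conditioning on the patterns shows that the two laws of the observed sample are within $\gamma_q+ne(\delta)$. Take $\tilde{\mathbf a}$ with equal entries. As $\mathbf a\to(1,0,\dots,0)$, the value in (S8) tends to
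$$1-\frac2{\sqrt{q+1}+1}>\max(0,\,1-2/\sqrt q).$$
Fix $\mathbf a$ close enough to this limit, and then choose $\delta$ with $ne(\delta)\le\eta$.

**(iii)** Take $q=1$, $h=1/(9\sqrt{n_0+1})$ and
$$\mathbf a=(\tfrac34+h,\tfrac14-h),\qquad\tilde{\mathbf a}=(\tfrac34-h,\tfrac14+h).$$
Their squared norms are $\frac58\pm h+2h^2$. The value in (S8) is therefore
$$\frac{2h}{(\|\mathbf a\|+\|\tilde{\mathbf a}\|)^2}\ge\frac h{5/4+4h^2}\ge\frac{3h}4=\frac1{12\sqrt{n_0+1}} .$$

Direct integration shows that the chi-squared divergence between centered Cauchy laws with scales $s$ and $\tilde s$ is $(s-\tilde s)^2/(2s\tilde s)$. By (S7), the Kullback–Leibler divergence $K_0$ for one complete case satisfies
$$K_0\le\frac{32}{729(n_0+1)-16}+\frac{32}{81(n_0+1)-16}.$$
Hence $n_0K_0\le32/729+32/81<0.44$, for every $\delta>0$.

Condition on the patterns, apply Pinsker's inequality to the complete cases, and average using Jensen's inequality. The total variation distance between the two laws of the observed sample is at most
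$$\sqrt{n_0K_0/2}+ne(\delta)<0.47+ne(\delta),$$
which is below $1/2$ for small $\delta$. The two-point argument of Section 3.1 now gives the result. ∎
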